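# Horizon-Free Sample Complexity for a Class of Continuous-Time Indefinite Linear–Quadratic Reinforcement Learning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic linear–quadratic (LQ) problems with a scalar state, $l$ controls, state- and control-dependent volatilities, and no control cost. How many episodes are needed to learn a control whose cost is within a constant factor of the optimum, for all drift coefficients and all horizons? We prove that the answer is $2l$ or $2l+1$. If the agent outputs a linear Gaussian policy after $N>2l$ episodes, the minimax ratio of expected to optimal cost is exactly $(1-2l/N)^{-l/2}$ for every horizon. When the control cannot cancel the noise, no other output improves this value uniformly in the horizon. When it can and $l\ge2$, exploration planned in advance still needs $2l+1$ episodes, whereas data-driven exploration needs $2l$. We compute the minimax ratio of the former for every horizon, and that of the latter in the long-horizon limit.

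## 1. Introduction

An LQ problem without control cost can be well posed if the control enters the volatility [3]. Huang, Jia and Zhou [2] and Huang and Zhou [1] study reinforcement learning (RL) for such problems with a scalar state. The former paper schedules the exploration variance and the latter learns it. Up to logarithms, both obtain a regret of order $N^{3/4}$ and, for a nonzero initial state, a mean-squared policy error of order $N^{-1/2}$. The constants depend on the unknown coefficients and on the horizon $T$. Whether data-driven exploration has a theoretical advantage is left open in [1].

In this class, a long horizon has two opposite effects. An error in the feedback gain inflates the second moment of the state exponentially in $T$. On the other hand, the optimal gain is constant in time, so a long episode carries much information about it. We ask whether a number of episodes independent of the horizon and of the model is enough, what that number is, and whether data-driven exploration lowers it.

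The two effects turn out to balance exactly. In suitable units, an error $h$ multiplies the terminal second moment by $e^{|h|^2}$, while $\kappa$ episodes spent on one coordinate leave an error density proportional to $e^{-\kappa h_i^2/2}$. Each control therefore needs more than two episodes, which leads to the count $2l+1$ (Theorem 1).

The question is harder if the final controller may keep learning while it acts. It then gathers information along the direction of its own gain. This can save one episode, but the direction is unknown when training starts. We determine when the saving is possible (Theorems 2 and 4). When the noise can be cancelled and $l\ge2$, the saving requires data-driven exploration (Theorem 3).

Horizon-free sample complexity was posed as a problem for tabular RL in [6] and achieved in [7]; see [8] for recent regret bounds. Those results concern finite state spaces and bounded total rewards. The continuous-time LQ bounds in [4, 5] assume constant volatility, and [9] gives model-dependent finite-sample guarantees under multiplicative noise. Two works are closest in aim to ours. In [10], the optimal first-order error of exploring and then controlling is found for linear systems with additive noise. In [11], exact no-learning thresholds are found for a scalar diffusion with an unknown control gain and additive noise. To our knowledge, neither exact finite-sample minimax values nor horizon-free guarantees were known for the class in [1, 2].

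Our criterion differs from the regret in [1, 2], because the cost of the training episodes is not charged. Our agents also read the volatility from the observed path, so they are not model-free in the sense of those papers.

Several ingredients are borrowed. The tracker in Section 3.2 is a risk-sensitive filter in the sense of [13]. Lemma 4 is a form of the $H^\infty$ and risk-sensitive property of the least-mean-squares algorithm [14]. Replaying the iterates is an analogue of online-to-batch conversion [15]. The lower bounds use Bayesian arguments for adaptive measurements, as in [10, 12], and the duality of mean–variance hedging [16].

Section 2 sets up the problem. Section 3 develops the exploration strategy and Section 4 states the algorithm. Section 5 presents the theorems, and Section 6 concludes. The theorems are proved in the appendices.

## 2. Problem Formulation and Preliminaries

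### 2.1 Stochastic LQ Control: Classical Setting

As in [1], the state $x\in\mathbb R$ and the control $u\in\mathbb R^l$ satisfy

$$dx=(Ax+B^\top u)\,dt+\sum_{j=1}^m(C_jx+D_j^\top u)\,dW^{(j)},\qquad x(0)=x_0,$$

where $M:=\sum_jD_jD_j^\top\succ0$. The cost, which is the negative of the reward in [1], is

$$\mathcal C=\tfrac12\,\mathbb E\Big[\int_0^TQx(t)^2dt+Hx(T)^2\Big],\qquad Q,H\ge0.$$

We assume $x_0\ne0$ and $Q+H>0$, since otherwise the optimal cost is zero. Put

$$\phi_0=-M^{-1}\sum_jC_jD_j,\qquad \sigma^2=\sum_j(C_j+D_j^\top\phi_0)^2.$$

Thus $\sigma$ measures the noise that no control can cancel. It vanishes whenever $m=l$, as in the experiments of [1].

Rescale time so that an episode has length one, and set

$$\alpha=T(A+B^\top\phi_0),\quad b=\sqrt T M^{-1/2}B,\quad s=\sqrt T\sigma,\quad w=\sqrt TM^{1/2}(u-\phi_0x).\tag{1}$$

Completing the square in the variance gives, for a scalar Brownian motion $W$,

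$$dx=(\alpha x+b^\top w)\,dt+\sqrt{s^2x^2+|w|^2}\,dW,\qquad 0\le t\le1.\tag{2}$$

Let $a^*=2\alpha+s^2-|b|^2$. For a square-integrable control, Itô's formula yields

$$\rho(t):=\frac{e^{-a^*t}\,\mathbb Ex(t)^2}{x_0^2}=1+\frac1{x_0^2}\,\mathbb E\int_0^te^{-a^*t'}|w+bx|^2dt'.\tag{3}$$

Hence $w=-bx$ is optimal and $\rho$ is nondecreasing. If $\mathcal C^*$ denotes the optimal cost, then

$$\mathcal C/\mathcal C^*=\int\rho\,d\nu\le\rho(1),\tag{4}$$

where $\nu$ is the probability measure on $[0,1]$ proportional to $e^{a^*t}(QT\,dt+H\delta_1)$.

We call $\psi$ the *gain* of the feedback $w=\psi x$. A constant gain gives $\rho(t)=e^{t|\psi+b|^2}$. Adding a policy variance $\Gamma$, as in the policies $\mathcal N(\phi x,\Gamma)$ of [1], can only increase $\rho$.

### 2.2 Stochastic LQ Control: RL Setting

A *learner* runs $N$ training episodes and then one test episode. It observes the state continuously and uses any nonanticipative, possibly randomized, rule. For every model, we require that the closed loop have a weak solution that is unique in law. We also require the test control to be square-integrable conditionally on almost every training record.

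From now on, $\mathcal C$ is the expected cost of the test episode. We write $R$ for the value of $\rho(1)$ conditional on the training record, so that $\rho(1)=\mathbb ER$.

The quantities $M,\phi_0,\sigma$ can be found in an arbitrarily short time. Under $u=\phi x$, the quadratic variation of $\log|x|$ reveals $\sum_j(C_j+D_j^\top\phi)^2$, and finitely many values determine this quadratic polynomial. If $\sigma=0$, the feedback $u=\phi_0x$ then reveals $\alpha$. All our learners begin with this *calibration*. Our lower bounds hold even when these quantities are given.

We distinguish two subclasses of learners.

- A learner is *frozen* if it uses a single policy $\mathcal N(\phi x,\Gamma)$, $\Gamma\succeq0$, throughout the test episode. This is the kind of output produced in [1, 2].
- A learner is *pre-set* if it trains with linear feedbacks whose gains depend on no observation other than $(M,\phi_0,\sigma)$. The gains may be random and time-varying, and the test control is unrestricted.

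Fix the coefficients $C_j,D_j$. For $\mathcal B\subset\mathbb R^l$, define

$$\mathcal R_N(T,\mathcal B)=\inf_{\text{learners}}\ \sup_{A\in\mathbb R,\,B\in\mathcal B}\frac{\mathcal C}{\mathcal C^*},\qquad N^*(\mathcal B)=\min\Big\{N:\sup_{T>0}\mathcal R_N(T,\mathcal B)<\infty\Big\}.$$

The superscripts "fr" and "pre" restrict the infimum to the two subclasses. We omit $\mathcal B$ when it is $\mathbb R^l$.

## 3. Data-Driven Exploration Strategy

### 3.1 Probing

If $\sigma>0$, let $\theta=(\alpha/s,b)$ and $d=l+1$, and associate with a gain $\psi$ the vector $\zeta=(s,\psi)$. If $\sigma=0$, let $\theta=b$, $d=l$ and $\zeta=\psi\neq0$. In this case we take $\alpha=0$, after multiplying $x$ and $w$ by $e^{-\alpha t}$.

Holding a gain for a time $\Delta$ multiplies the state by

$$\exp\big(|\zeta|y-\tfrac12|\zeta|^2\Delta\big),\qquad y\sim\mathcal N\big(\Delta\,\zeta^\top\theta/|\zeta|,\ \Delta\big).\tag{5}$$

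We call the observable $y$ a *reading* in the direction $\zeta/|\zeta|$, and $-y$ a reading in the opposite direction. The law of a reading does not depend on the state, so it may be accumulated over several episodes.

**Lemma 1.** *(a) For every $d\times d$ matrix $J\succ0$, an estimate with law $\mathcal N(\theta,J^{-1})$ can be obtained in training time $\operatorname{tr}J$.*

*(b) Suppose that the test episode uses gains $\psi_k$ on consecutive deterministic intervals of lengths $\Delta_k$, each gain being determined by the past. Then*

$$R=\widetilde{\mathbb E}\exp\Big(\sum_k\Delta_k|\psi_k+b|^2\Big),$$

*where under $\widetilde{\mathbb P}$ the conditional mean of the $k$-th reading is increased by $2|\zeta_k|\Delta_k$. The control is square-integrable if $R<\infty$.*

*Proof.* (a) Choose an orthogonal $O$ such that the first row of $J^{1/2}O$ has no zero entry. Write its columns as $\sqrt{\Delta_i}z_i$ with $|z_i|=1$. Then $J=\sum_i\Delta_iz_iz_i^\top$ and $\sum_i\Delta_i=\operatorname{tr}J$. Up to sign, each $z_i$ is the direction of some gain. Take a reading $y_i$ of length $\Delta_i$ in direction $z_i$, and output $J^{-1}\sum_iz_iy_i$.

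(b) The square of the factor in (5), multiplied by $e^{-a^*\Delta}$, equals $e^{\Delta|\psi+b|^2}$ times the density of the stated shift. Multiplying over $k$ gives the formula. Identity (3) holds conditionally on each interval, which gives the last claim. ∎

### 3.2 Learning During the Test Episode

We describe two test rules, called *trackers*. Each starts from an estimate $\mu$ of $\theta$.

First let $\sigma=0$. Fix $\kappa>1$ and a uniform grid $t_k=k\Delta$ on $[0,1]$, and put $e=\mu/|\mu|$. On $[t_k,t_{k+1})$ use the gain $-g_ke$, where

$$g_0=|\mu|,\qquad g_{k+1}=g_k+\frac{y_k+g_k\Delta}{\kappa-t_k},\tag{6}$$

and $y_k$ is the reading in direction $e$. The reading is available because $g_k\ne0$ almost surely.

**Lemma 2.** *For small $\Delta$, the tracker (6) has*

$$R=c\exp q_e(b-\mu),\qquad q_e(h):=|h|^2-(1-p)(e^\top h)^2.$$

*The constants $p,c$ depend only on $\kappa$ and $\Delta$. They satisfy $\frac12<p<\min(1,\kappa/2)$, and*

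$$c\,(1-2p/\kappa)^{-1/2}\to\frac{\kappa}{\kappa-1}\quad\text{as }\Delta\to0.\tag{7}$$

*Proof.* Put $\epsilon_k=g_k-e^\top b$ and $a_k=a(t_k)$, where $a(t)=1/(\kappa-t)$. Under $\widetilde{\mathbb P}$ the conditional mean of $y_k$ is $(e^\top b-2g_k)\Delta$. Therefore

$$\epsilon_{k+1}=(1-a_k\Delta)\epsilon_k+a_k\sqrt\Delta\,\xi_k$$

with independent standard normals $\xi_k$. Also, $|\psi_k+b|^2=\epsilon_k^2+|b|^2-(e^\top b)^2$.

Backward induction gives $\widetilde{\mathbb E}[\exp(\Delta\sum_{i\ge k}\epsilon_i^2)\mid\epsilon_k]=c_k\exp(p_k\epsilon_k^2)$, where

$$p_k=\Delta+\frac{(1-a_k\Delta)^2p_{k+1}}{1-2a_k^2p_{k+1}\Delta},\qquad c_k=\frac{c_{k+1}}{\sqrt{1-2a_k^2p_{k+1}\Delta}},$$

with terminal values $0$ and $1$. This is a consistent one-step scheme for

$$-\dot p=1-2ap+2a^2p^2,\qquad-\dot c=a^2pc.$$

The solution is smooth on $[0,1]$, with

$$p(t)=\frac{(\kappa-t)(1-t)}{\kappa+1-2t},\qquad a(t)^2p(t)=\frac1{\kappa-t}-\frac1{\kappa+1-2t}.$$

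Hence the recursion is well defined for small $\Delta$, and $(p_0,c_0)\to\big(\kappa/(\kappa+1),\,\kappa/\sqrt{\kappa^2-1}\big)$. The claims follow with $(p,c)=(p_0,c_0)$. ∎

Now let $\sigma>0$, and let a prime denote the last $l$ coordinates of a vector. Put $\zeta=(s,-\mu')$, $z=\zeta/|\zeta|$ and $e=\mu'/|\mu'|$, and suppose that $|\mu'|/|\zeta|\ge\omega>0$. Use the gain $-\mu'$ on $[0,\frac12)$, obtaining a reading $y$. On $[\frac12,1]$ use the gain

$$-\mu'+\omega\tilde ye,\qquad\tilde y:=y-|\zeta|-\tfrac12z^\top\mu.\tag{8}$$

**Lemma 3.** *With $h=\theta-\mu$, the tracker (8) has $R=(1-\omega^2/2)^{-1/2}\exp(h^\top P(\mu)h)$, where $P(\mu)\succeq0$ and $\operatorname{tr}P(\mu)\le l-\omega^2/8$.*

*Proof.* Under $\widetilde{\mathbb P}$ we have $\tilde y\sim\mathcal N(z^\top h/2,\,1/2)$. By Lemma 1(b),

$$R=\exp(|h'|^2/2)\ \widetilde{\mathbb E}\exp(|h'+\omega\tilde ye|^2/2).$$

Let $f=(0,e)$. Gaussian integration gives the stated formula with

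$$h^\top P(\mu)h=|h'|^2-\tfrac12(f^\top h)^2+\frac{((f+\omega z/2)^\top h)^2}{2-\omega^2}.$$

Since $f^\top z\le-\omega$, the trace is at most $l-\frac12+(1-\frac34\omega^2)/(2-\omega^2)\le l-\omega^2/8$. ∎

Either tracker can be run on an interval of length $1/K$ by rescaling time. This divides $s,\theta,\mu$ by $\sqrt K$. The prefactor in $R$ is then unchanged, and the quadratic form is divided by $K$.

### 3.3 Adaptive Exploration

Both trackers tolerate larger errors in a direction that depends on $\mu$. We therefore let the exploration depend on the current estimate.

Let $\Theta\ni\theta$ be closed and convex, with projection $\Pi$. Let $\mu\mapsto J(\mu)\succ0$ be measurable, with $\operatorname{tr}J(\mu)\le\tau$. Fix $\delta>0$, put $\eta=2/\delta$, and choose an integer $K\ge2\eta\tau$.

Let $\mu_0$ be the projection of an estimate with law $\mathcal N(\theta,\delta^{-1}I)$. For $0\le k<K$, put $J_k=J(\mu_k)/K$, obtain a fresh estimate $\hat\theta_k\sim\mathcal N(\theta,J_k^{-1})$, and update

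$$\mu_{k+1}=\Pi\big(\mu_k+\eta J_k(\hat\theta_k-\mu_k)\big).\tag{9}$$

By Lemma 1(a), this takes training time at most $d\delta+\tau$.

**Lemma 4.** *With $h_k=\mu_k-\theta$,*

$$\mathbb E\exp\Big(\tfrac12\sum_{k<K}h_k^\top J_kh_k\Big)\le\bar c:=2^{d/2}e^{\eta\tau}.$$

*Proof.* Before projection, $h_{k+1}$ is conditionally Gaussian with mean $(I-\eta J_k)h_k$ and covariance $\eta^2J_k$. Projection does not increase its norm. Thus

$$\mathbb E\big[e^{|h_{k+1}|^2/(2\eta)}\,\big|\,\text{past}\big]\le\det(I-\eta J_k)^{-1/2}\exp\Big(\frac{|h_k|^2}{2\eta}-\frac12h_k^\top J_kh_k\Big).$$

Since $\eta J_k\preceq I/2$, the determinant factor is at most $e^{\eta\tau/K}$. Iterate, and use $\mathbb Ee^{|h_0|^2/(2\eta)}\le2^{d/2}$. ∎

## 4. An RL Algorithm with Data-Driven Exploration and Replay

Lemma 4 controls the average error of all the iterates, each measured in the norm in which it was explored. The test episode can exploit this by *replaying* the iterates. Replay alone gives a bounded ratio. Step 3 below is added to attain the sharp constant.

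**Algorithm 1.** Input: $\Theta$, $J(\cdot)$, $\delta$, $K$, a tracker, and a threshold $L$.

1. Perform the calibration.
2. Run (9), and put $\bar\theta=K^{-1}\sum_{k<K}\hat\theta_k$.
3. If $\sigma=0$, $|\bar\theta|\ge L^2$ and $\max_{k<K}|\mu_k-\bar\theta|\le L$, run the tracker from $\bar\theta$ over the whole test episode.
4. Otherwise, divide the test episode into $K$ equal parts and run the tracker from $\mu_k$ on part $k$, for $0\le k<K$.

Given the training record, the state is multiplied by independent factors on the different parts. Hence in Step 4, $R$ is the product of the $K$ values given by Lemma 2 or Lemma 3.

## 5. Sample Complexity Analysis

### 5.1 Frozen Policies

Define $F(n)=(1-2l/n)^{-l/2}$ for $n>2l$, and $F(n)=\infty$ otherwise.

**Theorem 1.** *For every $\sigma\ge0$ and $T>0$,*

$$\mathcal R^{\rm fr}_N(T)=F(N),$$

*and this value is approached by frozen learners that are also pre-set. If $\mathcal B$ has nonempty interior, then $\mathcal R_N^{\rm fr}(T,\mathcal B)\to F(N)$ as $T\to\infty$.*

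A relative excess cost of $\varepsilon$ therefore takes $(1+o(1))\,l^2/\varepsilon$ episodes as $\varepsilon\to0$, whatever the model and the horizon. The proof uses a Gaussian prior. The posterior remains Gaussian under any exploration, and each episode adds at most one to the trace of its precision. See Appendices A and B.

### 5.2 Noise That Cannot Be Cancelled

**Theorem 2.** *Let $\sigma>0$.*

*(a) If $0$ is an interior point of $\mathcal B$, then*

$$\sup_T\mathcal R_N(T,\mathcal B)=\lim_{T\to\infty}\mathcal R_N(T,\mathcal B)=F(N).$$

*In particular, $N^*(\mathcal B)=2l+1$.*

*(b) If $\mathcal B$ is closed and convex, has nonempty interior, and does not contain $0$, then $N^*(\mathcal B)=2l$.*

Near $B=0$, a good controller produces almost no information about $B$, so learning during the test episode is of no use. Away from $B=0$, Lemma 3 provides a margin that Algorithm 1 exploits. The proof is in Appendix C.

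### 5.3 Noise That Can Be Cancelled

For $l\ge2$ and $1<\kappa<n-2(l-1)$, define

$$\Phi(n,\kappa)=\frac\kappa{\kappa-1}\Big(1-\frac2{\kappa_\perp}\Big)^{-(l-1)/2},\qquad\kappa_\perp=\frac{n-\kappa}{l-1}.$$

For $l=1$ and $1<\kappa\le n$, define $\Phi(n,\kappa)=\kappa/(\kappa-1)$. Put $\Phi=\infty$ elsewhere, and let

$$G(n)=\Phi(n,n/l),\qquad\Phi^*(n)=\min_\kappa\Phi(n,\kappa).$$

The function $\log\Phi$ is jointly convex. The functions $G$ and $\Phi^*$ are nonincreasing and continuous with values in $[1,\infty]$. Moreover, $\Phi^*(n)<\infty$ exactly when $n>2l-1$.

**Theorem 3.** *Let $\sigma=0$ and $\mathcal B=\{|B|\ge\beta\}$ with $\beta\ge0$. Then $\mathcal R_N^{\rm pre}(T,\mathcal B)=G(N)$ for every $T>0$. For $l\ge2$, this value is infinite if $N\le2l$, and otherwise equals*

$$\frac N{N-l}\Big(1-\frac{2l}N\Big)^{-(l-1)/2}.$$

**Theorem 4.** *Let $\sigma=0$.*

*(a) For every $T>0$, $\mathcal R_N(T)\ge\Phi^*(N)$. If $N\ge2l$, then $\mathcal R_N(T)$ is bounded by a constant depending only on $l$.*

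*(b) If $\mathcal B$ has nonempty interior, then $N^*(\mathcal B)=2l$. If $\mathcal B$ is also bounded away from $0$, then*

$$\lim_{T\to\infty}\mathcal R_N(T,\mathcal B)=\Phi^*(N).$$

The lower bounds use duality to eliminate the size of the test control, leaving only its direction. The upper bounds come from the tracker (6) and Algorithm 1. The proofs are in Appendices D and E.

**Remark 1.** For $l\ge2$ and $N\ge2l$, the minimizer of $\Phi(N,\cdot)$ satisfies $\kappa(\kappa-1)=\kappa_\perp(\kappa_\perp-2)$. Hence $\kappa<\kappa_\perp$ and $\Phi^*(N)<G(N)$. The optimal learner explores *least* along its current policy. For $l=2$, the formulas give the following values.

| $N$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Frozen, $F(N)$ | $\infty$ | $\infty$ | 5 | 3 |
| Pre-set, $G(N)$ | $\infty$ | $\infty$ | 3.73 | 2.60 |
| Data-driven, $\Phi^*(N)$ | $\infty$ | 6.53 | 3.42 | 2.53 |

**Remark 2.** For $l=m=1$, Theorems 3 and 4 give $\mathcal R_N(T)=N/(N-1)$ for every $T$ and every $N\ge2$.

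## 6. Conclusions

For the class in [1], either $2l$ or $2l+1$ episodes are necessary and sufficient for a cost ratio bounded uniformly in the horizon. Without prior knowledge of the drift, data-driven exploration saves exactly one episode if $\sigma=0$ and $l\ge2$, and none otherwise.

Two constants remain undetermined. One is the exact value of $\mathcal R_N(T)$ for $\sigma=0$ and $l\ge2$, where $B$ may be close to zero. The other is the long-horizon ratio in Theorem 2(b). It would also be interesting to know whether the number of episodes depends only on the dimensions when the state is a vector.

## Appendix A. A Bayesian Reduction

Fix $n>N$, and choose $t<1$ and $\epsilon>0$ with $N/t+l\epsilon\le n$. By (4), $\mathcal C/\mathcal C^*\ge\nu([t,1])\rho(t)$. As $\alpha\to\infty$, we have $\nu([t,1])\to1$ uniformly over bounded sets of $b$.

Replace $T$ by $tT$ in the normalization (1). Then $\rho(t)$ becomes $\rho(1)$, and the training time becomes $N/t$. It therefore suffices to bound $\sup\rho(1)$ from below over bounded sets of $b$, for an arbitrary fixed $\alpha$. In every lower bound we use this normalization and let $n\downarrow N$ at the end.

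Fix $\alpha$ and put $v=w/\sqrt{s^2x^2+|w|^2}$, with $0/0=0$. Let $Y$ be the Brownian motion in (2) when $b=0$. Since $|v|\le1$, Girsanov's theorem gives

$$Z_b:=\frac{d\mathbb P_b}{d\mathbb P_0}=\exp\big(b^\top S-\tfrac12b^\top Vb\big),\qquad S=\int v\,dY,\quad V=\int vv^\top dt.\tag{10}$$

This applies to the training period, where $\operatorname{tr}V\le N/t$. It also applies conditionally to the test episode, where $\operatorname{tr}V\le1$. The laws $\mathbb P_b$ are equivalent. So for almost every record, the test control is square-integrable under $b=0$ and under almost every $b$.

Give $b$ the prior $\mathcal N(b_0,\epsilon^{-1}I)$. By (10), the posterior after training is $\mathcal N(\mu,J^{-1})$, where $J=\epsilon I+V$ lies in the compact set

$$\mathcal J=\{J\succeq\epsilon I:\operatorname{tr}J\le n\}.$$

Write $\mathcal N_J=\mathcal N(0,J^{-1})$. For every $r>0$,

$$\sup_{|b-b_0|\le2r}\rho(1)\ \ge\ \mathbb E\Big[\mathbf 1_{\{|\mu-b_0|\le r\}}\int_{|h|\le r}R(\mu+h)\,\mathcal N_J(dh)\Big].\tag{11}$$

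By Chebyshev's inequality, the event in (11) has probability at least $1-l/(\epsilon r^2)$.

Finally, for $\Lambda\succ0$,

$$\lim_{r\to\infty}\min_{J\in\mathcal J}\int_{|h|\le r}e^{h^\top\Lambda h/2}\,\mathcal N_J(dh)=\min_{J\in\mathcal J}\Big(\frac{\det J}{\det(J-\Lambda)}\Big)^{1/2},\tag{12}$$

where the quotient means $\infty$ unless $J\succ\Lambda$. Indeed, increasing limits of continuous functions commute with minima over a compact set. For $\Lambda=2I$, the right side is at least $F(n)$. This follows by applying Jensen's inequality for $x\mapsto-\log(1-2/x)$ to the eigenvalues of $J$.

## Appendix B. Proof of Theorem 1

Let $N>2l$ and $2l<n'<N$. By Lemma 1(a), a pre-set learner can obtain $\hat b\sim\mathcal N(b,(l/n')I)$. When $\sigma>0$, it uses a block-diagonal $J$ with a small first entry. The constant gain $-\hat b$ gives $\rho(1)=\mathbb Ee^{|\hat b-b|^2}=F(n')$ for every model. Let $n'\uparrow N$ and use (4).

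Conversely, a frozen learner has $R(b)\ge e^{|\psi+b|^2}$, with $\psi$ determined by the record. Hence

$$R(\mu+h)+R(\mu-h)\ge2e^{|h|^2}.$$

Since $\mathcal N_J$ is symmetric, (11) and (12) give the lower bound $F(n)$ as $r\to\infty$, uniformly in $b_0$. If $\mathcal B$ has nonempty interior, its image under (1) contains a ball of any prescribed radius once $T$ is large. This proves the last claim. ∎

## Appendix C. Proof of Theorem 2

**Lemma 5.** *Let $s>0$. For a test control that is square-integrable under $\mu+h$ and $\mu-h$,*

$$\frac{R(\mu+h)+R(\mu-h)}2\ge e^{|h|^2-\gamma},\qquad\gamma:=\frac{(h^\top\mu)^2}{2(s^2+|\mu|^2)}+\frac{|h|^4}{4s^2}.$$

*Proof.* By (10), $\sqrt{Z_{\mu+h}Z_{\mu-h}}=Z_\mu e^{-h^\top Vh/2}$. In particular, the control is square-integrable under $\mu$. With $a^*$ evaluated at $b=\mu$, put

$$X(t)=x_0^{-2}x(t)^2\exp\Big((\gamma-a^*)t-\tfrac12\int_0^t(h^\top v)^2dt'\Big).$$

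By the arithmetic–geometric mean inequality, the left side of the claim is at least $e^{|h|^2-\gamma}\,\mathbb E_\mu X(1)$.

The drift of $X$ is a positive multiple of $|w+\mu x|^2+\gamma x^2-\frac12x^2(h^\top v)^2$. This is nonnegative if $x=0$. Otherwise write $w=\psi x$. The map $\psi\mapsto\psi/\sqrt{s^2+|\psi|^2}$ is $1/s$-Lipschitz and bounded by one. Comparing its values at $\psi$ and $-\mu$ gives

$$\tfrac12(h^\top v)^2\le\frac{(h^\top\mu)^2}{2(s^2+|\mu|^2)}+\frac{|h|^2|\psi+\mu|}s\le\gamma+|\psi+\mu|^2.$$

So the drift is nonnegative. Since $\mathbb E_\mu\sup_tx(t)^2<\infty$, the process $X$ is a submartingale, and $\mathbb E_\mu X(1)\ge1$. ∎

*Lower bounds.* Let $b_0$ correspond to an interior point $B_0$ of $\mathcal B$. Fix $r$ and let $T\to\infty$. Uniformly over $|\mu-b_0|\le r$, the vector $\mu/\sqrt{s^2+|\mu|^2}$ tends to some $v_0$ with $|v_0|<1$. If $B_0=0$, then $v_0=0$.

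Apply Lemma 5 in (11), and then let $r\to\infty$. This shows that $\liminf_T\mathcal R_N(T,\mathcal B)$ is at least the right side of (12), with $\Lambda=2I-v_0v_0^\top$. For $B_0=0$ the bound is $F(n)$, which together with Theorem 1 proves (a). In general $\operatorname{tr}\Lambda>2l-1$. So if $N\le2l-1$, we may choose $n<\operatorname{tr}\Lambda$, and the bound is infinite.

*Upper bound in (b).* Take $\Theta=\mathbb R\times\sqrt TM^{-1/2}\mathcal B$. On this set, $|\mu'|/\sqrt{s^2+|\mu'|^2}\ge\omega$ for some $\omega>0$ independent of $T$. Run Algorithm 1 with the tracker (8) and $J(\mu)=2P(\mu)+\delta I$.

By Lemma 3, the training time after calibration is at most $2l-\omega^2/4+2(l+1)\delta$. This is less than $2l$ for small $\delta$. Lemmas 3 and 4 give

$$\mathbb ER\le(1-\omega^2/2)^{-K/2}\,\bar c,$$

and this bound does not depend on $T$, $A$ or $B\in\mathcal B$. ∎

## Appendix D. Proof of Theorem 3

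Here $s=0$, and we normalize to $\alpha=0$ and $x_0=1$. For $J\succ0$ and a unit vector $e$, put $\Psi(J,e)=\Phi(\operatorname{tr}J,e^\top Je)$. This function is continuous with values in $[1,\infty]$.

**Lemma 6.** *Consider any sequence of test controls that are square-integrable under $\mathbb P_0$. Let $r_i\to\infty$, $|\mu_i|\to\infty$, $\mu_i/|\mu_i|\to e$ and $J_i\to J\succ0$. Then*

$$\liminf_i\int_{|h|\le r_i}R_i(\mu_i+h)\,\mathcal N_{J_i}(dh)\ge\Psi(J,e).$$

*Proof.* Pass to a subsequence attaining the lower limit. We suppress $i$ where convenient.

*Step 1: duality.* The integral equals $\mathbb E_0[x(1)^2\bar Z]$, where

$$\bar Z=\int_{|h|\le r_i}Z_{\mu+h}\,e^{|\mu+h|^2}\,\mathcal N_{J_i}(dh).$$

Since $\mathbb E_0x(1)=1$, the Cauchy–Schwarz inequality bounds it from below by the reciprocal of

$$\mathbb E_0[1/\bar Z]=\mathbb E_{-\mu}[1/(Z_{-\mu}\bar Z)].\tag{13}$$

Under $\mathbb P_{-\mu}$ we have $S=-V\mu+U$, where $U=\int v\,dW$. Put

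$$D=\mu^\top(I-V)\mu\ge0,\qquad y=U+2(I-V)\mu.$$

Expanding (10) gives $Z_{-\mu}\bar Z=e^D\,\mathcal I_{r_i}(y,V,J_i)$, where

$$\mathcal I_r(y,V,J):=\int_{|h|\le r}\exp\big(h^\top y+|h|^2-\tfrac12h^\top Vh\big)\,\mathcal N_J(dh).$$

By symmetry, $\mathcal I_r\ge\mathcal N_J(|h|\le r)$. Hence, for any $D_0>0$ and large $i$, the event $\{D>D_0\}$ contributes at most $2e^{-D_0}$ to (13).

*Step 2: passage to the limit.* Let $\hat e=\mu/|\mu|$. On $E=\{D\le D_0\}$ we have

$$1-\hat e^\top V\hat e=\frac D{|\mu|^2},\qquad\hat e^\top y=\hat e^\top U+\frac{2D}{|\mu|},\qquad|(I-V)\mu|^2\le D_0.$$

Since $\operatorname{tr}V\le1$, it follows that $V\to ee^\top$ uniformly on $E$. Since $\mathbb E_{-\mu}|U|^2\le1$, the vectors $y\mathbf 1_E$ are tight.

Take an independent standard normal $\xi'$, and put $\xi=\hat e^\top U+(1-\hat e^\top V\hat e)^{1/2}\xi'$. The exponential martingales of $\hat e^\top U$ show that $\xi$ has the moment generating function of a standard normal.

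Along a further subsequence, $(\mathbf 1_E,y\mathbf 1_E,\xi)$ converges in law to a triple $(\chi,y,\xi)$ satisfying $e^\top y=\xi$ on $\{\chi=1\}$. For fixed $r$, the function $1/\mathcal I_r$ is bounded and continuous, and it dominates $1/\mathcal I_{r_i}$ for large $i$. Let $i\to\infty$ and then $r\to\infty$. The upper limit of (13) is at most

$$2e^{-D_0}+\mathbb E\big[\chi/\mathcal I_\infty(y,ee^\top,J)\big].$$

*Step 3: evaluation.* Put $\Lambda=2I-ee^\top$ and $\kappa=e^\top Je$. Unless $J\succ\Lambda$, we have $\mathcal I_\infty=\infty$, and letting $D_0\to\infty$ finishes the proof. Otherwise, on $\{\chi=1\}$,

$$\mathcal I_\infty=\Big(\frac{\det J}{\det(J-\Lambda)}\Big)^{1/2}\exp\big(\tfrac12y^\top(J-\Lambda)^{-1}y\big),\qquad y^\top(J-\Lambda)^{-1}y\ge\frac{\xi^2}{\kappa-1}.$$

Integrate over $\xi$ and let $D_0\to\infty$. The lower limit in the lemma is at least

$$\Big(\frac\kappa{\kappa-1}\cdot\frac{\det J}{\det(J-\Lambda)}\Big)^{1/2}.$$

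Work in an orthonormal basis starting with $e$. Using $(X^{-1})_{kk}\ge1/X_{kk}$ for $X\succ0$,

$$\log\frac{\det J}{\det(J-\Lambda)}=\int_0^1\operatorname{tr}\big(\Lambda(J-t\Lambda)^{-1}\big)dt\ \ge\ \log\frac\kappa{\kappa-1}-\sum_{k=2}^l\log\Big(1-\frac2{J_{kk}}\Big).$$

Jensen's inequality applied to the last sum completes the proof. ∎

*Lower bound.* For a pre-set learner, the law of $J$ does not depend on $\alpha$ or $b$. Apply (11) with $b_0=r^2e_k$, where $e_k$ is a coordinate vector, and let $r\to\infty$. By Lemma 6 and compactness of $\mathcal J$, the worst-case ratio is at least $\mathbb E[\Psi(J,e_k)\wedge c']$ for every constant $c'$. By convexity,

$$\frac1l\sum_k\Psi(J,e_k)\ge G(\operatorname{tr}J)\ge G(n).$$

Averaging over $k$ and letting $c'\to\infty$ gives the bound $G(n)$.

The upper bound needs a geometric fact, which follows from a classical computation with chords of a sphere.

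**Lemma 7.** *Let $l\ge2$, $h\sim\mathcal N(0,\kappa^{-1}I)$ and $e=(b+h)/|b+h|$. Conditionally on $|h|$, the variable $|h|^2-(e^\top h)^2$ is stochastically dominated by $|h|^2-h_1^2$.*

*Proof.* The case $b=0$ is trivial. Otherwise, let $\vartheta$ be the angle between $b$ and $h$. The square root of the first variable is $|b||h|\sin\vartheta/|b+h|$, which is symmetric in the lengths $|b|$ and $|h|$. Denote these lengths by $r_1<r_2$; they differ almost surely.

The square root therefore has the law of $r_1\sin\varphi$, obtained as follows. Fix a point at distance $r_1$ from the origin, and join it to a uniform point on the sphere of radius $r_2$. Then $\varphi$ is the angle between this line and the axis through the fixed point.

Such a line meets the sphere at distances $t_1,t_2$ from the fixed point, where

$$t_1t_2=r_2^2-r_1^2,\qquad t_1+t_2=2\sqrt{r_2^2-r_1^2\sin^2\varphi}.$$

At both intersections, its angle with the normal has cosine $(t_1+t_2)/(2r_2)$. Hence its density with respect to a uniformly directed line is proportional to $(t_1^{l-1}+t_2^{l-1})/(t_1+t_2)$.

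Writing $t_1/t_2=\exp(2u)$, this density is proportional to $\cosh((l-1)u)/\cosh u$. It is nondecreasing in $|u|$, and thus nonincreasing in $\sin\varphi$. So $\sin\varphi$ is stochastically dominated by $\sin\vartheta$. Since $r_1\le|h|$, the lemma follows. ∎

*Upper bound.* Assume $G(N)<\infty$, and take $\kappa$ slightly below $N/l$. Obtain $\mu\sim\mathcal N(b,\kappa^{-1}I)$ by pre-set probing, and run the tracker (6) from $\mu$.

We have $q_e(h)=p|h|^2+(1-p)(|h|^2-(e^\top h)^2)$. By Lemma 7, replacing $e$ by a fixed axis can only increase $\mathbb E\exp q_e(\mu-b)$; for $l=1$ it changes nothing. Thus, for every $b$,

$$\mathbb ER\le c\,(1-2p/\kappa)^{-1/2}(1-2/\kappa)^{-(l-1)/2},$$

where the last factor is absent if $l=1$. Apply (7) and let $\kappa\uparrow N/l$. ∎

## Appendix E. Proof of Theorem 4

*Lower bounds.* For (a), apply (11) with $b_0=r^2e_1$ and $r\to\infty$. For (b), let $b_0$ correspond to a nonzero interior point of $\mathcal B$, and take $r=T^{1/4}\to\infty$.

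In both cases, $|\mu|\to\infty$ uniformly on the event in (11). We have $\Psi\ge\Phi^*(n)$ on $\mathcal J$. Lemma 6 and compactness therefore show that the lower limit of the right side of (11) is at least $\Phi^*(n)$. Letting $n\downarrow N$ gives $\Phi^*(N)$, which is infinite for $N\le2l-1$.

*Upper bounds.* For $l=1$ these follow from Theorem 3. Let $l\ge2$ and $N\ge2l$. Choose $\kappa>1$, $\kappa_\perp>2$ and $\delta>0$ such that

$$\tau:=\kappa+(l-1)\kappa_\perp<N-l\delta.$$

Run Algorithm 1 with $\Theta=\mathbb R^l$, the tracker (6), and

$$J(\mu)=\kappa\,ee^\top+\kappa_\perp(I-ee^\top),\qquad e=\mu/|\mu|.$$

The iterates are almost surely nonzero. Let $e_k$ and $\bar e$ now denote the directions of $\mu_k$ and $\bar\theta$, and put

$$\Xi=\frac1K\sum_{k<K}q_{e_k}(\mu_k-b),\qquad\lambda=\min\Big(\frac\kappa{2p},\frac{\kappa_\perp}2\Big)>1.$$

Since $\lambda q_e(h)\le\frac12h^\top J(e)h$, Lemma 4 gives

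$$\sup_b\mathbb E\exp(\lambda\Xi)\le\bar c.\tag{14}$$

Let $E$ be the event that Step 3 is used. On $E^c$ we have $R=c^K\exp\Xi$.

On $E$ we have $R=c\exp q_{\bar e}(\bar\theta-b)$ and $|e_k-\bar e|\le2/L$. Because $p>\frac12$, it follows that $q_{\bar e}\le(1+4/L)q_{e_k}$. Young's inequality also gives

$$q_{e_k}(\bar\theta-b)\le(1+1/L)\,q_{e_k}(\mu_k-b)+(1+L)L^2.$$

Averaging over $k$, we obtain on $E$

$$q_{\bar e}(\bar\theta-b)\le(1+4/L)(1+1/L)\,\Xi+c_L,$$

where $c_L$ depends only on $L$. Take $L$ so large that $(1+4/L)(1+1/L)<\lambda$. By (14), $R$ then has a moment of order greater than one that is bounded uniformly in $b$. Using only $2l$ episodes, this proves the upper bound in (a). Together with the lower bound, it gives $N^*(\mathcal B)=2l$.

It remains to identify the limit. If $\mathcal B$ is bounded away from $0$, then $|b|\to\infty$ uniformly as $T\to\infty$. Consider any such sequence with $b/|b|\to e$. By (14), the errors $\mu_k-b$ are tight, so $e_k\to e$ in probability. Moreover,

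$$\bar\theta-b=K^{-1/2}\sum_{k<K}J(e_k)^{-1/2}\xi_k$$

with independent standard normal vectors $\xi_k$. Hence $\bar\theta-b$ converges in law to $\mathcal N(0,J(e)^{-1})$, and $\bar e\to e$ in probability. Uniform integrability of $R$ yields

$$\limsup\mathbb E[R\mathbf 1_E]\le c\,(1-2p/\kappa)^{-1/2}(1-2/\kappa_\perp)^{-(l-1)/2}.\tag{15}$$

By Hölder's inequality and (14),

$$\mathbb E[R\mathbf 1_{E^c}]\le c^K\,\bar c^{\,1/\lambda}\,\mathbb P(E^c)^{1-1/\lambda}.$$

The training does not depend on $L$. So tightness gives $\limsup_{|b|\to\infty}\mathbb P(E^c)\to0$ as $L\to\infty$.

Finally, by (7), the right side of (15) can be made arbitrarily close to $\Phi^*(N)$ by choosing $\kappa$, $\kappa_\perp$ and $\Delta$. Choosing $\delta$, $K$ and $L$ afterwards, in that order, completes the proof. ∎
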